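\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{theorem}

\def\cD{{\cal D}}
\def\cM{{\cal M}}
\def\hT{{\hat T}}
\def\one{{\bf 1}}
\def\tr{\mathop{\rm tr}\nolimits}
\newcommand\trnorm[1]{\| #1 \|_1}
\newcommand\hsnorm[1]{\| #1 \|_2}
\newcommand\ave[1]{\langle #1 \rangle}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\blacksquare$\par\medskip}
\newenvironment{rem}{\noindent{\bf Remark. }}{\hfill$\square$\par\medskip}

\begin{document}

\letter{A maximum principle for entropy production in bistochastic
  strictly contractive channels on a matrix algebra}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Raginsky's theorem, which
bounds the spectral gap and the entropy production of a bistochastic
strictly contractive channel on a matrix algebra in terms of its
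contraction rate. Ergodicity and both bounds follow from one
inequality, proved by moving a little weight from the largest
eigenvalue of an extremal state to the smallest.
\end{abstract}

\pacs{03.65.Yz, 03.67.-a, 05.30.-d}

\nosections

Let $\cM_N$ be the algebra of complex $N\times N$ matrices, regarded
as the observables of an $N$-level quantum system. We write $\cD_N$
for the compact convex set of density matrices, $\omega:=N^{-1}\one$
for the maximally mixed state, and $S(\sigma):=-\tr(\sigma\ln\sigma)$
for the entropy of $\sigma\in\cD_N$. The trace norm is denoted by
$\trnorm{\cdot}$, and the norm belonging to the Hilbert--Schmidt inner
product $\ave{A,B}:=\tr(A^*B)$ by $\hsnorm{\cdot}$.

A channel is a unital completely positive map $T$ on $\cM_N$. States
evolve under its Hilbert--Schmidt adjoint $\hT$, which is completely
positive and preserves the trace. The channel is bistochastic if
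$\hT$ is unital too. One calls $\hT$ strictly contractive with rate
$C\in[0,1)$ if
\begin{equation}
\trnorm{\hT(\sigma)-\hT(\sigma')}\le C\trnorm{\sigma-\sigma'}
\qquad\mbox{for all }\sigma,\sigma'\in\cD_N.
\label{eq:contr}
\end{equation}

For a bistochastic channel, we say that $\hT$ is ergodic if all its
fixed points in $\cM_N$ are multiples of $\one$, and that it has
spectral gap $\gamma$ if one is a simple eigenvalue of $T\hT$ and the
other eigenvalues lie in $[0,1-\gamma]$. Streater \cite{str} showed
that such a channel raises the entropy of a state $\sigma$ by at least
$(\gamma/2)\hsnorm{\sigma-\omega}^2$; for later estimates based on
logarithmic Sobolev inequalities, see \cite{mfw}. Raginsky \cite{rag}
linked these notions to the contraction rate.

\begin{theorem}\label{th:rag}
If $T$ is a bistochastic channel on $\cM_N$ and (\ref{eq:contr})
holds with $C\in[0,1)$, then $\hT$ is ergodic, it has a spectral gap
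$\gamma\ge1-C$, and every $\sigma\in\cD_N$ satisfies
$$
S[\hT(\sigma)]-S(\sigma)\ge\frac{1-C}{2}\hsnorm{\sigma-\omega}^2.
$$
\end{theorem}

In \cite{rag} each of the three conclusions has its own argument.
Ergodicity comes from the Kadison--Schwarz inequality, a theorem on
fixed points of Hilbert space contractions, the
Fannes--Nachtergaele--Werner description of the fixed points of a
channel \cite{fnw}, and a result on the commutant of its Kraus
operators. The gap comes from an eigenvector estimate and the
monotonicity of the trace norm. The entropy bound is then quoted from
Streater.

A second route is now available. Cohen {\it et al} \cite{coh} proved
that a stochastic matrix contracts every $f$-divergence at least as
strongly as it contracts total variation (see also
\cite[Theorem~3.1]{rag2}). Hirche and Tomamichel \cite{ht} proved a
quantum version, which covers the relative entropy by Frenkel's
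formula \cite{fre,yg}. To obtain Theorem~\ref{th:rag} in this way, one
writes the divergences as integrals over $s$ of the traces of the
positive and negative parts of $\sigma-s\omega$, extends
(\ref{eq:contr}) to a bound for these matrices of nonzero trace,
integrates, and applies Pinsker's inequality.

The proof below needs neither Streater's theorem nor an integral
representation. It consists of one first-derivative test for a
polynomial on $\cD_N$, followed by the power series of $x\ln x$. Its
nearest precedent is an argument of Caputo, M\"unch and Salez
\cite{cms} for classical Markov chains, which we discuss afterwards.
Complete positivity plays no part, so we prove Theorem~\ref{th:rag} in
the following stronger form.

\begin{theorem}\label{th:main}
Let $\hT$ be a positive, unital, trace-preserving linear map on
$\cM_N$, with adjoint $T$, and suppose that (\ref{eq:contr}) holds
with $C\in[0,1)$. Then $\hT$ is ergodic, it has a spectral gap
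$\gamma\ge1-C$, and every $\sigma\in\cD_N$ satisfies
\begin{equation}
S[\hT(\sigma)]-S(\sigma)\ge(1-C)[\ln N-S(\sigma)]
\ge\frac{1-C}{2}\hsnorm{\sigma-\omega}^2.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
For an integer $k\ge2$, put $f(x):=(1-x)^k$ and
$\Delta_k(\sigma):=\tr f(\sigma)-\tr f(\omega)$. The derivative $f'$
is strictly increasing on $[0,1]$, so $\Delta_k\ge0$ on $\cD_N$ by
Jensen's inequality for the eigenvalues. We claim that
\begin{equation}
\Delta_k[\hT(\sigma)]\le C\Delta_k(\sigma)
\qquad\mbox{for all }\sigma\in\cD_N.
\label{eq:key}
\end{equation}
Fix $c>C$, and let $\rho$ maximize
$G(\sigma):=\Delta_k[\hT(\sigma)]-c\Delta_k(\sigma)$ over $\cD_N$. It
is enough to show that $\rho=\omega$, for then $G\le G(\omega)=0$ and
we may let $c$ decrease to $C$.

Suppose that $\rho\ne\omega$. Let $a<b$ be its smallest and largest
eigenvalues, and let $P$ and $Q$ be rank-one projections onto
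eigenvectors for $a$ and $b$, respectively. Then $\rho+t(P-Q)$ is a
density matrix for $0\le t\le b$. As $\hT$ is positive and unital,
$a\one\le\hT(\rho)\le b\one$. The spectrum of $H:=f'(\hT(\rho))$
therefore lies in $[f'(a),f'(b)]$; let $\delta>0$ be the length of
this interval and $\mu$ its midpoint. The matrix $\hT(P-Q)$ is
traceless, and its trace norm is at most $2C$ by (\ref{eq:contr}), so
$$
|\tr[H\hT(P-Q)]|=|\tr[(H-\mu\one)\hT(P-Q)]|
\le\frac{\delta}{2}\cdot2C=C\delta.
$$
On the other hand, $\tr[f'(\rho)(P-Q)]=-\delta$. Since $f$ is a
polynomial, cyclicity of the trace shows that $\tr f(A+tB)$ has
derivative $\tr[f'(A)B]$ at $t=0$. Hence
$$
\left.\frac{\rmd}{\rmd t}G[\rho+t(P-Q)]\right|_{t=0}
=\tr[H\hT(P-Q)]+c\delta\ge(c-C)\delta>0.
$$
This contradicts the maximality of $\rho$ and proves (\ref{eq:key}).

Ergodicity and the gap are the case $k=2$. Indeed,
$\Delta_2(\sigma)=\tr\sigma^2-N^{-1}=\hsnorm{\sigma-\omega}^2$, so
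taking $\sigma=\omega+\epsilon X$ with small $\epsilon>0$ gives
$$
0\le\ave{X,T\hT(X)}=\hsnorm{\hT(X)}^2\le C\hsnorm{X}^2
$$
for traceless Hermitian $X$. Adding the inequalities for the real and
imaginary parts extends this to all traceless $X$. Thus the
self-adjoint map $T\hT$, which fixes $\one$, has spectrum in $[0,C]$
on the orthogonal complement of $\one$. Moreover, the traceless part
of a fixed point of $\hT$ is again fixed, and so vanishes because
$C<1$.

The entropy bound is the sum over $k$. From
$x\ln x=x-1+\sum_{k\ge2}(1-x)^k/[k(k-1)]$, valid for $0\le x\le1$, we
get
$$
\ln N-S(\sigma)=\sum_{k\ge2}\frac{\Delta_k(\sigma)}{k(k-1)}
\ge\frac{\Delta_2(\sigma)}{2}=\frac{1}{2}\hsnorm{\sigma-\omega}^2,
$$
which yields the second inequality in (\ref{eq:main}). Applying
(\ref{eq:key}) to each term of the series gives
$\ln N-S[\hT(\sigma)]\le C[\ln N-S(\sigma)]$, which is the first.
\end{proof}

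\begin{rem}
What is offered here is the proof. For channels, (\ref{eq:key}) and
the first inequality in (\ref{eq:main}) are instances of the bounds in
\cite{ht}. The idea of comparing the oscillations of the input and
output gradients at an extremal state appears in \cite{cms}, in the
setting of Markov chains on general finite metric spaces. There one
maximizes a ratio of relative entropies and derives its
Euler--Lagrange equation. A separate spectral argument is needed at
equilibrium, where the ratio is undefined, and the chain has to be
perturbed to keep the logarithms finite. We avoid these steps by
maximizing a difference, by working with polynomials, and by testing a
single direction that is admissible even on the boundary of $\cD_N$.
Differences of this kind are a standard device for contraction
coefficients (see, e.g., \cite{op}), and the direction $P-Q$ is the
``Robin Hood'' transfer of majorization theory \cite{moa}.
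\end{rem}

Raginsky also obtained the entropy bound with the better constant
$(1-C^2)/2$ when $T=\hT$, and for qubit channels and their tensor
products, by improving the gap to $1-C^2$ in those cases \cite{rag}.
That constant is in fact valid for every map in
Theorem~\ref{th:main}. Pinsker's inequality \cite{ct} states that
$\sum_jp_j\ln(p_j/q_j)\ge\frac{1}{2}(\sum_j|p_j-q_j|)^2$ for
probability vectors $p$ and $q$. Applied to the eigenvalues of
$\sigma$ and $\omega$, it gives
$\ln N-S(\sigma)\ge\frac{1}{2}\trnorm{X}^2$, where $X:=\sigma-\omega$.
Since $X$ is traceless, its eigenvalues have modulus at most
$\frac{1}{2}\trnorm{X}$, and so
$\hsnorm{X}^2\le\frac{1}{2}\trnorm{X}^2$. The first inequality in
(\ref{eq:main}) now yields
\begin{equation}
S[\hT(\sigma)]-S(\sigma)\ge(1-C)\hsnorm{\sigma-\omega}^2
\ge\frac{1-C^2}{2}\hsnorm{\sigma-\omega}^2.
\label{eq:sharp}
\end{equation}

The gap itself cannot be improved to $1-C^2$ in general. On $\cM_4$,
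let $Z:={\rm diag}(1,1,-1,-1)$, $W:={\rm diag}(1,0,0,-1)$ and
$$
\hT(A):=\frac{1}{4}\left[(\tr A)\one+\tr(ZA)W\right].
$$
This channel measures $Z$ and prepares $(\one\pm W)/4$ according to
the outcome. It is bistochastic, and (\ref{eq:contr}) holds with
$C=1/2$ because $\trnorm{\hT(X)}=|\tr(ZX)|/2$ for traceless $X$. As
$T\hT(Z)=T(W)=Z/2$, its gap is exactly $1-C$. The first inequality in
(\ref{eq:main}) is attained as well: for $\sigma=(\one+Z)/4$, the
entropy deficit $\ln4-S$ falls from $\ln2$ to $\frac{1}{2}\ln2$.

We close with a comment on repeated noise. Suppose that an $N$-level
register undergoes $n$ steps, each consisting of an arbitrary unitary
gate followed by a bistochastic channel satisfying (\ref{eq:contr}).
The gates do not change the entropy, so by (\ref{eq:main}) the state
$\sigma_n$ after these steps obeys
$$
\ln N-S(\sigma_n)\le C^n[\ln N-S(\sigma_0)]\le C^n\ln N.
$$
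Whatever gates are chosen, the entropy deficit of the register thus
decays at least geometrically, at the contraction rate of the noise.

\end{document}
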